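# Momentum Locking in Sparse and Aligned Adaptive Optimization: A Sharp Threshold for the Shared Top-$k$ Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedAdam-SSM saves uplink bits by applying one mask, the Top-$k$ mask of the model update, to the updates of the model and of both Adam moments. We ask whether sharing this mask can decide whether the method converges at all. For identical devices and isotropic Gaussian gradient noise, with many devices and $1-\beta_2=O(1/T)$, we show that it can, and we locate the transition exactly in high dimension. The transition is at $\bar\beta\,\kappa(\alpha)=1$. Here $\bar\beta$ is an explicit function of $\beta_1$ and the number of local steps, and $\kappa(\alpha)$ is the factor by which Top-$k$ retains more noise energy than a random mask. Below the threshold, FedAdam-SSM converges on every smooth, lower-bounded objective with bounded gradient. Above it, selection bias locks the sign of the momentum. The gradient then has a constant floor on separable convex objectives, and on objectives with small gradients the iterates travel arbitrarily far uphill. Separate masks have no such threshold, and neither does a shared mask ranked by the preconditioned sum of local gradients.

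## I. Introduction

Local Adam [2] in federated learning requires each device to upload three tensors: the updates of the model and of the two moment estimates. Deng et al. [1] compare two ways to sparsify them. FedAdam-Top gives each tensor its own Top-$k$ mask. FedAdam-SSM uses a shared sparse mask (SSM), chosen as the Top-$k$ mask of the model update because that update dominates their one-round deviation bound. In this view, sharing costs only a little extra compression error.

A one-round bound misses a feedback loop. The model update contains the old momentum, so a coordinate is selected more often when its fresh noise agrees with that momentum. The shared mask then writes this selected noise back into the momentum. Every device has the same bias, so averaging does not remove it. We determine when this feedback overcomes the decay of the momentum. The contributions are as follows.

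1. **Gain of the mask.** We prove a Gaussian inequality showing that, in high dimension, the amplification caused by Top-$k$ selection is largest at zero signal, where it equals $\kappa(\alpha)$ (Theorem 1).
2. **Convergence below the threshold.** From any initial model, the average squared gradient is $O(1/\sqrt T+1/N)$ for $T$ rounds and $N$ devices, without convexity or error feedback (Theorem 2).
3. **Locking above the threshold.** The gradient exceeds an explicit level, independent of $T$ and $N$, in a constant fraction of the rounds (Theorem 3).
4. **The cause and a repair.** Separate masks converge for every momentum parameter and sparsification ratio. So does a differently ranked shared mask with the uplink cost of FedAdam-SSM (Theorem 4).

Section II discusses earlier work and Section III fixes the setting. Sections IV and V analyze one round and the gain of the mask. Section VI gives the convergence results, Section VII evaluates the threshold, and Section VIII concludes. Proofs are in the supplementary material.

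## II. Significance and Related Work

### A. Sparse Federated Learning

Top-$k$ methods are usually analyzed with error feedback [3], [4]. Without it, Top-1 gradient descent can diverge on heterogeneous devices [5], and sign compression can fail under skewed noise [6]. Symmetric unimodal noise is known to make sign methods reliable [7]. Our setting has neither heterogeneity nor skew, so the failure found here has a different cause.

### B. Communication-efficient FedAdam

Convergence is known for compressed server-side adaptive methods with error feedback [8], and for local Adam with dense synchronization of its states [9], [10]. These results do not cover masked moment updates.

The closest work is [1]. Its Theorems 2 and 3 contain terms that do not decay with $T$, so they do not settle convergence. Its Proposition 2 states an $O(1/\sqrt T)$ rate without those terms. Since [1] assumes bounded stochastic gradients, our Gaussian model is not a formal counterexample to that statement.

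### C. Masks and Momentum

Joo et al. [11] observe experimentally that sparse momentum updates are less stable than dense ones under random masks. Everett and Paquette [12] obtain exact stability conditions for momentum when the sparsity comes from the data. In both works the sparsity pattern is independent of the momentum. SCAPE [13] uses delayed momentum-based masks with error feedback.

We borrow several tools. Conditioning on a selection threshold is standard in post-selection inference [14], and likelihood-ratio comparison of order statistics is classical [15]. The energy function and the auxiliary iterate in our proofs come from heavy-ball analysis; see [16], [17]. To our knowledge, the threshold, the locking theorem and the inequality in Theorem 1 are new.

## III. Preliminaries and Background

### A. Sparse FedAdam

The server holds $(W^t,M^t,V^t)\in(\mathbb R^d)^3$, with $M^0=V^0=0$. In round $t$, each of $N$ devices sets $(w_0,m_0,v_0)=(W^t,M^t,V^t)$. For $l=1,\dots,L$ it draws a stochastic gradient $g_l$ at $w_{l-1}$ and computes, coordinatewise,

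$$m_l=\beta_1m_{l-1}+(1-\beta_1)g_l,\quad v_l=\beta_2v_{l-1}+(1-\beta_2)g_l^2,\quad w_l=w_{l-1}-\frac{\eta\, m_l}{\sqrt{v_l+\epsilon}},$$

where $0<\beta_1,\beta_2<1$ and $\epsilon>0$. It then masks $\Delta W=w_L-W^t$, $\Delta M=m_L-M^t$ and $\Delta V=v_L-V^t$. The server adds the averages of the masked updates to its state.

A mask keeps $k$ coordinates, where $1\le k<d$, and $\alpha=k/d$. We consider three rules.

- **FedAdam-SSM** [1] applies the Top-$k$ mask of $\Delta W$ to all three updates.
- **FedAdam-Top** [1] applies to each update its own Top-$k$ mask.
- **FedAdam-SSM$_G$**, introduced here, applies the Top-$k$ mask of $\sum_lg_l/\sqrt{V^t+\epsilon}$ to all three updates.

### B. Assumptions

**Assumption 1 (Objective).** $F$ is bounded below, $\nabla F$ is Lipschitz, and $\|\nabla F\|_\infty\le G$.

**Assumption 2 (Noise).** On every device, $g_l=\nabla F(w_{l-1})+\sigma\xi_l$, where $\sigma>0$ and all the $\xi_l$ are independent $\mathcal N(0,I_d)$ vectors.

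**Assumption 3 (Scaling).** As $T\to\infty$, $\eta=\Theta(T^{-1/2})$, $1-\beta_2=O(1/T)$ and $N/\log T\to\infty$. All other parameters, $F$ and $W^0$ are fixed.

This scaling of $\eta$ and $\beta_2$ is the usual one under which centralized Adam converges [18]. Throughout, $T$ is sufficiently large. Constants $c,C>0$ may change from line to line and may depend on every fixed quantity, including $d$, but not on $T$ or $N$.

## IV. One Round of FedAdam-SSM

Put $b_i=1-\beta_1^i$, $B_1=\sum_{i=1}^Lb_i$ and $B_2=\sum_{i=1}^Lb_i^2$. Define

$$\bar\beta=1-\frac{B_2}{B_1}=\frac{\sum_{i=1}^L\beta_1^i(1-\beta_1^i)}{\sum_{i=1}^L(1-\beta_1^i)},\qquad r=\frac{b_LB_1}{B_2}.\tag{1}$$

The *effective momentum* $\bar\beta$ equals $\beta_1$ for $L=1$ and decreases with $L$. We normalize the state by

$$\theta=\frac{(L-B_1)M+B_1\nabla F(W)}{\sigma\sqrt{B_2}},\qquad u=\frac{L\sqrt{B_2}}{\sigma B_1}\nabla F(W),\qquad\lambda_j=\frac{\sigma}{\sqrt{V_j+\epsilon}}.\tag{2}$$

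**Definition 1 (Selection statistics).** Let $Y=\theta+Z$ with $Z\sim\mathcal N(0,I_d)$, and let $S$ index the $k$ largest values of $\lambda_j|Y_j|$. Set

$$p_j=\mathbb P(j\in S),\qquad h_j=\mathbb E[Y_j\mid j\in S],\qquad\gamma_j=h_j/\theta_j.$$

Write $\mathbb E_t$ for expectation given the first $t$ rounds, and let $e_T=\eta\log^3T$.

**Proposition 1.** Under Assumptions 1–3, for each of the three rules there are decreasing events $\mathcal E_t$, determined by the first $t$ rounds, such that $\mathbb P(\mathcal E_T)=1-O(T^{-2})$ and $\|M^t\|+\|V^t\|\le C$ on $\mathcal E_t$. For FedAdam-SSM, on $\mathcal E_t$,

$$\mathbb E_t[W_j^{t+1}-W_j^t]=-\eta\big(\sqrt{B_2}\,\lambda_jp_jh_j+O(e_T)\big),\tag{3}$$

$$\mathbb E_t[\theta_j^{t+1}-\theta_j^t]=rp_j\big(\bar\beta h_j-\theta_j+u_j\big)+O(e_T),\tag{4}$$

with right-hand sides evaluated at round $t$. On $\mathcal E_{t+1}$, both identities hold without $\mathbb E_t$, with a uniform $o(1)$ in place of $O(e_T)$.

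*Proof:* See Supplement A.

**Remark 1.** At a stationary point, (4) multiplies $\theta_j$ by $1+rp_j(\bar\beta\gamma_j-1)$. A mask independent of the noise would give $\gamma_j=1$, and the momentum would decay. Top-$k$ selection gives $\gamma_j>1$.

## V. Gain of the Shared Sparse Mask

Let $\varphi$ be the standard normal density, and let $z_\alpha$ satisfy $\mathbb P(|Z_1|>z_\alpha)=\alpha$. Define

$$\kappa(\alpha)=\mathbb E\big[Z_1^2\,\big|\,|Z_1|>z_\alpha\big]=1+\frac{2z_\alpha\varphi(z_\alpha)}{\alpha}.$$

For finite $d$ and equal scales $\lambda_j$, define

$$\kappa^-=\frac{\mathbb E\|\mathrm{Top}_k(Z)\|^2}{k},\qquad\kappa^+=\sup_{\theta\ne0}\frac{\sum_jp_jh_j^2}{\sum_jp_jh_j\theta_j}.$$

**Theorem 1.** For every $0<\alpha'<\alpha$, with $q=\exp(-2d(\alpha-\alpha')^2)$,

$$\kappa^-\le\kappa^+\le\kappa(\alpha')+\frac{5q}{(1-q)\alpha'}.$$

For fixed $\alpha$, both $\kappa^-$ and $\kappa^+$ equal $\kappa(\alpha)+O(d^{-1/2}\log d)$ as $d\to\infty$.

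*Proof:* See Supplement B.

**Remark 2.** The number $\kappa^-$ is the gain at $\theta=0$ and governs local instability. The number $\kappa^+$ governs global descent. Strong coordinates raise the selection threshold for weak ones, so individual gains $\gamma_j$ can be much larger than $\kappa^-$. Theorem 1 shows that the aggregate gain cannot. This is why the transition is sharp.

## VI. Convergence Analysis

**Theorem 2 (Below the threshold).** Under Assumptions 1–3, if $\bar\beta\kappa^+<1$, then FedAdam-SSM satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(W^t)\|^2=O\Big(\frac1{\sqrt T}+\frac1N\Big).\tag{5}$$

*Proof:* See Supplement C.

For the converse, let $h^0(x)$ be the value of $h_1$ at $\theta=(x,0,\dots,0)$ with equal scales. Its derivative at zero is $\kappa^-$. When $\bar\beta\kappa^->1$, define

$$\vartheta=\sup\{a:\bar\beta h^0(x)>x\text{ for }0<x\le a\},\qquad U(a)=\inf_{x\ge a}\Big\{\bar\beta h^0(x)-x+\frac{x-a}r\Big\},$$

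and the *locking level*

$$g_*=\frac{\sigma B_1}{L\sqrt{B_2}}\ \sup_{0<a<\vartheta}U(a).$$

**Theorem 3 (Above the threshold).** Under Assumptions 1–3, if $\bar\beta\kappa^->1$, then $g_*>0$. Each of the following holds for FedAdam-SSM with probability tending to one.

(a) Suppose $F(w)=\sum_jF_j(w_j)$ is convex and $N\le\sqrt T$. Let $0<\delta<g_*$ be such that $\{w:\|\nabla F(w)\|_\infty\le\delta\}$ is bounded. Then, in every window of $\lceil T^{4/5}\rceil$ consecutive rounds, at least a fraction $c$ of the rounds have $\|\nabla F(W^t)\|_\infty\ge\delta$. This holds even if $W^0$ is a minimizer.

(b) Suppose $G<g_*$ and $\partial_jF(W^0)\ne0$ for all $j$. Fix $T'=o(T)$. Then for all $j$ and all $t<T'$,

$$\operatorname{sign}\big(\partial_jF(W^0)\big)\,\big(W_j^{t+1}-W_j^t\big)\le-c\eta.$$

*Proof:* See Supplement D.

**Remark 3.** Part (b) needs neither convexity nor separability. Each coordinate keeps its initial direction, whatever the later gradients are. For $F=G\sum_j\log\cosh w_j$ with $G<g_*$, the loss rises to order $\sqrt T/\log T$ by round $T/\log T$.

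Theorems 1–3 combine to give the transition.

**Corollary 1.** Fix $\alpha$, $\beta_1$ and $L$. For every sufficiently large $d$ with $\alpha d$ an integer, under Assumptions 2 and 3 with $N\le\sqrt T$:

- If $\bar\beta\kappa(\alpha)<1$, the left side of (5) tends to zero for every $F$ satisfying Assumption 1.
- If $\bar\beta\kappa(\alpha)>1$, it stays bounded away from zero for every such $F$ that is separable, convex and coercive.

**Theorem 4 (Masks without a threshold).** Under Assumptions 1–3, for all $\beta_1$, $L$ and $k$, FedAdam-Top satisfies (5). FedAdam-SSM$_G$ satisfies (5) without the term $1/N$.

*Proof:* See Supplement E.

**Remark 4.** The failure therefore needs both the sharing and the ranking by $\Delta W$. The repair rests on the identity

$$\sum_lg_l=\sum_lm_l+\frac{\beta_1}{1-\beta_1}(m_L-m_0).\tag{6}$$

Ranking by $\sum_lg_l$ counts the displacement already made together with the change in the displacement still stored in the momentum. A shared mask preserves (6).

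## VII. Numerical Values of the Threshold

The table evaluates the formulas above. No training experiments are reported.

| $\alpha$ | $\kappa(\alpha)$ | Critical $\beta_1$ for $L=1$ | Least $L$ with $\bar\beta\kappa(\alpha)<1$ for $\beta_1=0.9$ |
|---|---|---|---|
| 0.5 | 1.857 | 0.538 | 10 |
| 0.1 | 4.393 | 0.228 | 28 |
| 0.05 | 5.582 | 0.179 | 34 |
| 0.01 | 8.449 | 0.118 | 49 |

For $L=1$, $\beta_1=0.9$, $\alpha=0.05$ and large $d$, the locking level is about $1.34\sigma$. This exceeds the noise level of a single stochastic gradient coordinate.

The default setting of [1] is $\beta_1=0.9$, $\alpha=0.05$ and $L=30$. It gives $\bar\beta\kappa(\alpha)\approx1.14$, slightly above the threshold. That paper also reports that accuracy initially improves with $L$ for FedAdam-SSM but not for dense FedAdam. This agrees qualitatively with (1). However, those experiments use 20 devices and real gradient noise, so our theorems do not apply to them directly.

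## VIII. Conclusion

Sharing the Top-$k$ mask of the model update with the first moment creates a feedback loop of gain $\bar\beta\kappa(\alpha)$. In the Gaussian model, convergence is lost when this gain crosses one. More local steps, less momentum, or a ranking by gradient sums restores it. The critical case, fixed $N$, fixed $\beta_2$, correlated noise and the dependence of the constants on $d$ are not settled here.

---

# Supplementary Material

## A. Proof of Proposition 1

Let $\xi\in\mathbb R^{Ld}$ collect one device's noise in one round. Call a round *typical* if both of the following hold.

- The device average of $\|\xi\|^2$ is at most $2Ld$.
- For each $j$, at least a fraction $\mathbb P(A_j)/2$ of the devices have $\xi\in A_j$, where
$$A_j=\Big\{\big|\textstyle\sum_l\xi_{l,j}\big|\ge R_0,\ \ \big|\sum_l\xi_{l,i}\big|\le1\text{ for all }i\ne j\Big\}$$
and $R_0$ is a constant chosen below.

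A round is typical with probability at least $1-Ce^{-cN}$.

**Lemma 1.** For each rule, if all rounds before $t\le T$ are typical, then $V^t\ge0$ and $\|M^t\|+\|V^t\|\le C$.

*Proof:* Each $V_j^{t+1}$ is an average of nonnegative numbers. Since $v_L\le V^t+(1-\beta_2)\sum_lg_l^2$, the first condition gives $V_j^{t+1}\le V_j^t+C/T$. This bounds $V$, independently of $R_0$.

Convexity gives $m_{L,j}^2\le\beta_1^LM_j^2+C(1+\|\xi\|^2)$. If $S_n$ is the mask that device $n$ applies to $\Delta M$, a second use of convexity gives

$$\|M^{t+1}\|^2\le\|M^t\|^2-\frac{b_L}N\sum_n\sum_{j\in S_n}(M_j^t)^2+C.$$

At least half of the devices have $\|\xi\|^2\le4Ld$. For these, both $|\Delta W_j|/\eta$ and $|\Delta M_j|$ lie between $c|M_j|-C$ and $C|M_j|+C$. Under FedAdam-SSM or FedAdam-Top, their masks therefore contain a $j$ with $M_j^2\ge c\|M\|^2-C$. Under FedAdam-SSM$_G$, choose $R_0$ so large that $\xi\in A_j$ forces $j\in S_n$. In every case, $\|M^{t+1}\|^2\le(1-c)\|M^t\|^2+C$. ∎

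Let $X$ be one device's masked vector $(\Delta W/\eta,\ \Delta M,\ \Delta V/(1-\beta_2))$. Define frozen gradients $g_l^\circ=\nabla F(W)+\sigma\xi_l$, with momenta $m_l^\circ$. Let $X^\circ$ be the vector

$$\Big(-\frac{\sum_lm_l^\circ}{\sqrt{V+\epsilon}},\ \ m_L^\circ-M,\ \ \sum_l\big((g_l^\circ)^2-V\big)\Big),$$

masked by the same rule applied to the frozen quantities.

**Lemma 2.** Uniformly over bounded $(M,V)$ with $V\ge0$,

$$\|X\|+\|X^\circ\|\le C(1+\|\xi\|^2),\qquad\mathbb E\|X-X^\circ\|\le Ce_T.$$

For FedAdam-Top, the second bound is asserted only for the first two blocks.

*Proof:* The first bound follows from $\|\nabla F\|_\infty\le G$ and $v_l\ge0$. Also,

$$\|w_l-W\|\le C\eta(1+\|\xi\|),\qquad\|v_l-V\|\le C(1+\|\xi\|^2)/T.$$

Hence the unmasked vectors, and the ranking scores, differ from their frozen versions by at most $C\eta(1+\|\xi\|)^3$.

On $\{\|\xi\|^2\le C\log T\}$, the masks can differ only if two frozen scores have absolute values within $C\eta\log^{3/2}T$ of each other. The frozen scores are independent Gaussians with variances bounded below, so this has probability $O(\eta\log^{3/2}T)$. Its contribution to the expectation is $O(\eta\log^{5/2}T)$. The event $\{\|\xi\|^2>C\log T\}$ contributes $O(T^{-2})$ for large $C$. ∎

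Given a bounded state, Bernstein's inequality shows that the device average of $X$ is within $C\sqrt{\log T/N}=o(1)$ of its conditional mean, except with probability $T^{-4}$. Call a round *regular* if it is typical and this estimate holds. Let $\mathcal E_t$ be the event that all rounds before $t$ are regular. Then $\mathbb P(\mathcal E_T)=1-O(T^{-2})$.

It remains to compute the frozen means for FedAdam-SSM. We have

$$\sum_lm_l^\circ=(L-B_1)M+\sum_lb_{L-l+1}\,g_l^\circ=\sigma\sqrt{B_2}\,(\theta+Z),$$

where $Z$ is standard Gaussian. The frozen mask is thus the set $S$ of Definition 1, and (3) follows.

Gaussian regression gives $\mathbb E[\sum_l\xi_l\mid Z]=B_1Z/\sqrt{B_2}$. Therefore

$$\mathbb E\Big[1_{j\in S}\sum_lg_{l,j}^\circ\Big]=\frac{\sigma B_1}{\sqrt{B_2}}\,p_j(u_j+h_j-\theta_j).$$

Now use (6) and $L-B_1=b_L\beta_1/(1-\beta_1)$. The frozen momentum update changes $\theta_j$ in mean by

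$$b_Lp_j\Big(\frac{B_1}{B_2}(u_j+h_j-\theta_j)-h_j\Big)=rp_j(\bar\beta h_j-\theta_j+u_j).$$

The change in $\nabla F$ contributes $O(\eta)$. This proves (4). The pathwise versions follow from regularity. ∎

## B. Proof of Theorem 1

For $x,\tau\ge0$ define

$$P_\tau(x)=\mathbb P(|x+Z_1|>\tau),\qquad Q_\tau(x)=\mathbb E\big[(x+Z_1)1_{|x+Z_1|>\tau}\big],\qquad H_\tau=Q_\tau/P_\tau.$$

With $R=|x+Z_1|$, we have $\mathbb E[x+Z_1\mid R]=R\tanh(xR)$. Hence $Q_\tau$ is nonincreasing in $\tau$ and $H_\tau$ is nondecreasing in $\tau$. Both $P_\tau$ and $H_\tau$ are nondecreasing in $x$, the derivative of $H_\tau$ being a conditional variance.

Let $K(p)=p\,\kappa(p)\le1$. Since $K'(p)=z_p^2$, the function $K$ is concave.

**Lemma 3.** $xP_\tau(x)\le Q_\tau(x)\le xK(P_\tau(x))$.

*Proof:* Fix $x>0$, and let primes denote derivatives in $\tau$. With $f=\varphi(\tau-x)+\varphi(\tau+x)$,

$$Q=xP+f\tanh(x\tau),\qquad P'=-f,\qquad Q'=-\tau f\tanh(x\tau).$$

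The first identity gives the lower bound. Put $z=z_P$, so that $z'=f/(2\varphi(z))$, and let $D=xK(P)-Q$. Then

$$D=2\varphi(z)\big(xz-z'\tanh(x\tau)\big),\qquad D'=f\cdot\big(\tau\tanh(x\tau)-xz^2\big).$$

The function $D$ vanishes at $\tau=0$ and at infinity. Suppose it has a negative minimum. At that point $D'=0$ gives $xz^2=\tau\tanh(x\tau)$. Using first $D''\ge0$ and then $D<0$,

$$\big(\tau\tanh(x\tau)\big)'\ge2xzz'>\frac{2x^2z^2}{\tanh(x\tau)}=2x\tau.$$

But the left side equals $\tanh(x\tau)+x\tau\operatorname{sech}^2(x\tau)\le2x\tau$, a contradiction. ∎

Let $\tau_j$ be the $k$-th largest of the numbers $\lambda_i|Y_i|/\lambda_j$, $i\ne j$. It is independent of $Y_j$, so for $\theta_j\ge0$,

$$p_j=\mathbb EP_{\tau_j}(\theta_j),\qquad p_jh_j=\mathbb EQ_{\tau_j}(\theta_j).\tag{7}$$

In the variables $\lambda_iY_i$, selection is membership in a fixed cone. Hence $p_j>0$ and $h_j$ are smooth in $(\theta,\lambda)$. Moreover, $p_j$ is even in every coordinate of $\theta$, while $h_j$ is odd in $\theta_j$ and even in the others. Thus $\gamma_j$ extends continuously to $\theta_j=0$. Together with Lemma 3, this gives, on compact sets of $(\theta,\lambda)$,

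$$p_j\ge c,\qquad1\le\gamma_j\le C,\qquad p_j\gamma_j\le1.\tag{8}$$

Differentiating the Gaussian density gives $(h^0)'(0)=\mathbb E[Z_1^2\mid1\in S]=\kappa^-$. Taking $\theta=(x,0,\dots,0)$ with $x\to0$ proves $\kappa^-\le\kappa^+$.

**Upper bound on $\kappa^+$.** Take equal scales and, by symmetry, all $\theta_j\ge0$. Write $\kappa'=\kappa(\alpha')$ and $\chi=\kappa'-z_{\alpha'}^2$. Then $0\le\chi\le2$. Indeed, the overshoot of $Z_1^2$ over any level has a decreasing likelihood ratio with respect to the exponential law of mean 2.

Concavity of $K$ gives $\kappa'p-K(p)\ge\chi(p-\alpha')$. By Lemma 3,

$$J_\tau(x):=\kappa'xQ_\tau-\frac{Q_\tau^2}{P_\tau}\ \ge\ \chi\,xH_\tau\,(P_\tau-\alpha')=:I_\tau(x).$$

The function $I_\tau=\chi x(Q_\tau-\alpha'H_\tau)$ is nonincreasing in $\tau$ and is at most $2x^2$. Cauchy–Schwarz gives $K(p)^2\le p\,\mathbb EZ_1^4=3p$, so also $J_\tau(x)\ge-3x^2$.

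Choose $\tau^*$ with $\sum_jP_{\tau^*}(\theta_j)=\alpha'd$. If $\tau_j>\tau^*$, then at least $k$ of the $|Y_i|$ exceed $\tau^*$. By Hoeffding's inequality this has probability at most $q$. By (7) and Cauchy–Schwarz,

$$\kappa'p_jh_j\theta_j-p_jh_j^2\ \ge\ \mathbb EJ_{\tau_j}(\theta_j)\ \ge\ I_{\tau^*}(\theta_j)-5q\theta_j^2.\tag{9}$$

Both $xH_{\tau^*}(x)$ and $P_{\tau^*}(x)$ are nondecreasing in $x$. Chebyshev's sum inequality therefore gives $\sum_jI_{\tau^*}(\theta_j)\ge0$. It also gives

$$\sum_jp_jh_j\theta_j\ge(1-q)\sum_jP_{\tau^*}(\theta_j)\,\theta_j^2\ge(1-q)\alpha'\|\theta\|^2.$$

Summing (9) over $j$ proves the stated bound. The choice $\alpha'=\alpha-\sqrt{\log d/d}$ yields $\kappa^+\le\kappa(\alpha)+O(\sqrt{\log d/d})$.

**Lower bound on $\kappa^-$.** Let $n=\#\{j:|Z_j|>z_\alpha\}$, which has mean $k$ and variance at most $d$. Then

$$\|\mathrm{Top}_k(Z)\|^2\ge\sum_jZ_j^2\,1_{|Z_j|>z_\alpha}-(n-k)_+\max_jZ_j^2.$$

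The sum has mean $k\kappa(\alpha)$. The last term has mean $O(\sqrt d\log d)$ by Cauchy–Schwarz. ∎

## C. Proof of Theorem 2

First, $r<2$. Indeed, $B_2\ge B_1^2/L$, and concavity of $i\mapsto b_i$ gives $B_1\ge b_L(L+1)/2$. Hence $r\le2L/(L+1)$.

Put $x=\theta-u$, $y=\bar\beta h-x$ and $\omega_j=\sigma B_1\lambda_j/L$. Define the energy

$$\Phi=F(W)+\frac{\eta}{2r\bar\beta}\sum_j\omega_jx_j^2.$$

On $\mathcal E_t$, smoothness and (3) give

$$\mathbb E_tF(W^{t+1})\le F(W^t)-\eta\sum_j\omega_jp_jh_ju_j+C\eta\,(e_T\|u\|+\eta).$$

By (4), $x_j^{t+1}$ has conditional mean $x_j+rp_jy_j+O(e_T)$. Its conditional variance is $O(1/N+\eta^2)$. The change in $\omega$ contributes $O(\eta/T)$ to $\mathbb E_t\Phi^{t+1}$. We combine these facts with the identity

$$-h_ju_j+x_jy_j/\bar\beta=-h_j\theta_j+\bar\beta h_j^2-y_j^2/\bar\beta.$$

Writing $\mathcal D=\|\theta\|^2+\|u\|^2$, we obtain

$$\mathbb E_t\Phi^{t+1}\le\Phi^t-\eta\sum_j\omega_jp_j\Big[h_j\theta_j-\bar\beta h_j^2+\frac{1-r/2}{\bar\beta}\,y_j^2\Big]+C\eta\Big(e_T\sqrt{\mathcal D^t}+\eta+\frac1N\Big).$$

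If the coordinates of $V$ are equal, then the definition of $\kappa^+$, the hypothesis $\bar\beta\kappa^+<1$ and (8) imply

$$\sum_j\omega_jp_j\gamma_j(1-\bar\beta\gamma_j)\,\theta_j^2\ge c\|\theta\|^2.$$

The coefficients of $\theta_j^2$ are uniformly continuous on bounded states. So the bound persists, with a smaller $c$, whenever $\operatorname{osc}V:=\max_jV_j-\min_jV_j$ is at most some constant $c_1>0$. Since $\|u\|\le\|y\|+C\|\theta\|$ and $e_T^2=O(\eta)$, Young's inequality then gives

$$\mathbb E_t\Phi^{t+1}\le\Phi^t-c\eta\,\mathcal D^t+C\eta\,(\eta+1/N).$$

Let $\nu$ be the first $t$ at which $\mathcal E_t$ fails or $\operatorname{osc}V^t>c_1$, capped at $T$. Summing up to $\nu$ and using $\Phi\ge\inf F$,

$$\frac1T\,\mathbb E\sum_{t<\nu}\mathcal D^t\le C\Big(\frac1{\sqrt T}+\frac1N\Big).\tag{10}$$

It remains to bound $\mathbb P(\nu<T)$. Let $\Psi(M,\nabla F,V)$ be the mean of the third block of $X^\circ$. After an affine change of variables, each $\Psi_j$ is a Gaussian integral of a polynomial over a fixed cone, so it is smooth. By symmetry, the coordinates of $\Psi$ agree when $M=\nabla F=0$ and $\operatorname{osc}V=0$. Hence, on $\mathcal E_T$,

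$$\operatorname{osc}V^{t+1}\le\operatorname{osc}V^t+\frac CT\Big(\operatorname{osc}V^t+\sqrt{\mathcal D^t}+o(1)\Big).$$

Gronwall's inequality and Cauchy–Schwarz give

$$\operatorname{osc}V^\nu\le C\Big(\frac1T\sum_{t<\nu}\mathcal D^t\Big)^{1/2}+o(1).$$

On $\mathcal E_T$, the event $\nu<T$ thus forces $T^{-1}\sum_{t<\nu}\mathcal D^t\ge c$. By (10) and Markov's inequality, $\mathbb P(\nu<T)=O(1/\sqrt T+1/N)$. On that event we use $\|\nabla F\|^2\le dG^2$, and (5) follows. ∎

## D. Proof of Theorem 3

We first show that the other coordinates can only increase the gain of the coordinate with the smallest scale. Write $\gamma^0(x)=h^0(x)/x$.

**Lemma 4.** If $\lambda_j=\min_i\lambda_i$, then $\gamma_j(\theta,\lambda)\ge\gamma^0(\theta_j)$ for every $\theta$.

*Proof:* We may take $\lambda_j=1$ and $\theta_j>0$. Let $\mathbb E^0$ refer to the law under which the other $d-1$ scores are independent half-normal variables. Relative to the half-normal law, $\lambda_i|Y_i|$ has a density proportional to

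$$\exp\big((1-\lambda_i^{-2})y^2/2\big)\cosh(\theta_iy/\lambda_i),$$

which is nondecreasing in $y\ge0$.

Under $\mathbb E^0$, given $\tau_j=\tau$, the scores are a random arrangement of $\tau$, of $k-1$ half-normals conditioned to exceed $\tau$, and of $d-1-k$ half-normals conditioned to lie below $\tau$. Quantile coupling makes all of them nondecreasing in $\tau$. The true law of $\tau_j$ therefore has a nondecreasing density $\ell$ relative to its law under $\mathbb E^0$. By (7),

$$h_j=\frac{\mathbb E^0[\ell(\tau_j)P_{\tau_j}H_{\tau_j}]}{\mathbb E^0[\ell(\tau_j)P_{\tau_j}]}\ge\frac{\mathbb E^0[P_{\tau_j}H_{\tau_j}]}{\mathbb E^0[P_{\tau_j}]}=h^0(\theta_j).$$

The inequality holds because the nondecreasing functions $\ell$ and $H_\tau$ are nonnegatively correlated under the $P_\tau$-weighted law. ∎

**Positivity of $g_*$.** Since $\bar\beta\gamma^0(0)>1$, we have $\vartheta>0$. Fix $0<x_1<\vartheta$ and $0<a<\beta_1^Lx_1$. The expression defining $U(a)$ is continuous and positive on $[a,x_1]$. For $x\ge x_1$ it is at least $(\beta_1^Lx_1-a)/r$, because $h^0(x)\ge x$ and $r(1-\bar\beta)=b_L$. Thus $U(a)>0$ for all small $a$.

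### Part (a)

Fix a window, and let $j$ minimize $\lambda_j$ in its first round. While rounds are regular, $V$ changes by $O(T^{-1/5})$ over the window. Lemma 4 and uniform continuity give

$$\gamma_j\ge\gamma^0(\theta_j)-o(1)\tag{11}$$

throughout the window. We now drop the index $j$. By separability and convexity, $u$ is a nondecreasing function of $W$. Both change by at most $C\eta$ in a regular round.

**Lemma 5.** Fix $0<a<\vartheta$ and $a',\bar u>0$. In regular rounds the following statements hold, as do their mirror images under a change of all signs.

1. If $\theta\ge a'$, then $W$ decreases by at least $c\eta$.
2. If $\bar u<U(a)$, $\theta^t\ge a$ and $u^t\ge-\bar u$, then $\theta^{t+1}\ge a$.
3. Suppose $u^t\ge\bar u$. From round $t$ until $\theta\ge a$, we have $u\ge u^t-C\eta$, and $W$ increases by at least $c\eta$ in all but $O(1)$ of these rounds.

*Proof:* Item 1 follows from the pathwise form of (3) and from (8). For item 2, (4) and (11) give

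$$\theta^{t+1}-a\ge(1-p)(\theta^t-a)+rp\,\big(U(a)-\bar u\big)-o(1)\ge0.$$

For item 3, choose $a''>0$ so small that $|\bar\beta h-\theta|\le\bar u/4$ when $|\theta|\le a''$. While $\theta\le-a''$, the mirror of item 1 shows that $W$ increases, so $u$ does not decrease. When $-a''<\theta<a$ and $u\ge\bar u/2$, (4) and (11) show that $\theta$ increases by at least $rp\bar u/4-o(1)$. This second stage lasts $O(1)$ rounds, during which $u$ changes by $O(\eta)$. ∎

Let $u_1$ be the level $\delta$ in the units of $u$. Choose $u_2>u_1$ and $a<\vartheta$ such that $U(a)>u_2$ and $\{W:|u|\le u_2\}$ is bounded. This is possible by convexity and because $\delta<g_*$. Define the box

$$\mathcal B=\{|\theta|<a,\ |u|<u_2\}.$$

**Lemma 6.** Except with probability $\exp(-cT^{1/20})$, during the first half of the window either $(\theta,u)$ is outside $\mathcal B$ at some round or an irregular round has occurred.

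*Proof:* Call either outcome a *success*, and stop the process there. Put $s=N^{-1/2}$. Since $N\le\sqrt T$, both $e_T$ and $\eta\log N$ are $o(s)$.

By (4) and (11), a regular round starting in $\mathcal B$ satisfies

$$\theta^{t+1}=A_t\theta^t+rp\,u^t+\zeta_t+O(e_T),\qquad1+4c_0\le A_t\le C,\tag{12}$$

for some $c_0>0$. Here $\zeta_t$ is a fixed multiple of the centered device average of the masked $\Delta M_j$.

The frozen masked $\Delta M_j$ is zero with probability $1-p\in(0,1)$ and is almost surely nonzero otherwise. Its variance is therefore positive, and by continuity it is bounded below on bounded states. By Lemma 2, the true variance is bounded below as well, and all its moments are bounded. Thus $\mathbb E_t\zeta_t^2\le Cs^2$. The Berry–Esseen theorem also gives, for each fixed $R$ and either sign, conditional probability at least $c_R>0$ that $\pm\zeta_t\ge Rs$.

Call a state *live* if $\min(\theta,u)\ge-s$ or $\max(\theta,u)\le s$.

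*From a live state.* By symmetry, assume $\theta,u\ge-s$. For the next $O(\log N)$ regular rounds, $u\ge-2s$. For a large constant $R$, the first step gives $\theta\ge Rs$ or a success, with probability at least $c$.

By Chebyshev's inequality and a union bound, with probability at least $1/2$ the $i$-th subsequent noise term is at most $c_0Rs(1+2c_0)^i$ in absolute value, for all $i\ge0$ before success. The remaining terms $rpu+O(e_T)$ in (12) are at least $-Cs\ge-c_0Rs$. Induction gives $\theta\ge Rs(1+2c_0)^i$ after $i$ further rounds. Hence success occurs within $O(\log N)$ rounds with probability at least $c$.

*From a non-live state.* By symmetry, assume $u>s$ and $\theta<-s$. Since $u$ changes by $o(s)$ per regular round, these inequalities persist until a live state or a success. Until then, (3) gives

$$\mathbb E_t[W^{t+1}-W^t]\ge c\eta s.$$

In $\mathcal B$, the coordinate $W$ lies in a bounded interval. The last step has expected size at most $(T\cdot C\eta^2)^{1/2}=O(1)$. By optional stopping, the expected duration of this phase within the window is at most $C/(\eta s)\le CT^{3/4}$.

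By Markov's inequality, from any state, success occurs within $CT^{3/4}$ rounds with probability at least $c$. Half a window contains $cT^{1/20}$ consecutive attempts. ∎

We now work on $\mathcal E_T$ and start from a round outside $\mathcal B$. If $|\theta|<a$ there, then $|u|\ge u_2$. By item 3 of Lemma 5, $|u|\ge u_1$ until $|\theta|\ge a$. By symmetry, suppose that $\theta\ge a$ is reached.

By items 1 and 2, $W$ then decreases by at least $c\eta$ per round until $u<-u_2$. Call this a *sweep*. By the mirror of item 3, $u$ next stays below $-u_2+C\eta$ until $\theta\le-a$. At that point a sweep in the opposite direction begins, and the pattern repeats until the window ends.

Rounds with $|u|<u_1$ occur only during sweeps. Each sweep contains at most $C/\eta$ of them, because $W$ crosses a bounded interval at speed at least $c\eta$. Every sweep after the first starts with $|u|\ge u_2-C\eta$. It therefore spends at least $c/\eta$ rounds with $|u|\ge u_1$ before any round with $|u|<u_1$. Consequently, after leaving $\mathcal B$,

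$$\#\{t:|u^t|<u_1\}\le C/\eta+C\,\#\{t:|u^t|\ge u_1\}.$$

At least half of the window remains, and $1/\eta=o(T^{4/5})$. So a fraction $c$ of the window has $|\partial_jF|\ge\delta$. A union bound over at most $T$ windows proves (a).

### Part (b)

On $\mathcal E_T$, we have $V^t=o(1)$ for $t\le T'$. Hence (11) holds for every coordinate. Items 1 and 2 of Lemma 5 did not use separability or convexity. Choose $a<\vartheta$ with $U(a)>L\sqrt{B_2}\,G/(\sigma B_1)$.

Suppose $\partial_jF(W^0)>0$, the other sign being symmetric. Since $M^0=0$, both $\theta_j^0$ and $u_j^0$ are positive constants. By (4) and (11), $\theta_j$ increases by a constant per round while $0<\theta_j<a$ and $u_j\ge u_j^0/2$. As $u_j$ changes by $O(\eta)$ per round, $\theta_j$ is at least $a$ after $O(1)$ rounds. By item 2, it stays there through round $T'$. Thus $\theta_j^t\ge\min(\theta_j^0,a)$ throughout, and item 1 proves (b). ∎

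## E. Proof of Theorem 4

We derive one-round inequalities on $\mathcal E_t$ and sum them until $\mathcal E_t$ first fails. The failure event contributes $O(T^{-2})$ to (5).

**FedAdam-Top.** Let $\mu=M-\nabla F(W)$. The frozen $\Delta M$ is an isotropic Gaussian vector with mean $-b_L\mu$. Apply (8) to this vector after normalization. Its masked mean has coordinates $-\pi_j\mu_j$ with $c\le\pi_j\le1$. By Lemma 2,

$$\mathbb E_t\|\mu^{t+1}\|^2\le(1-c)\|\mu^t\|^2+C(e_T^2+1/N).$$

The model update uses the same mask as in FedAdam-SSM, so (3) holds. Moreover, $\sigma\sqrt{B_2}\,\theta=L\nabla F+(L-B_1)\mu$. By (8), smoothness and Young's inequality,

$$\mathbb E_tF(W^{t+1})\le F(W^t)-c\eta\|\nabla F(W^t)\|^2+C\eta\|\mu^t\|^2+C\eta^2.$$

Add a large multiple of $\eta$ times the first inequality to the second. Summing over $t$ gives (5).

**FedAdam-SSM$_G$.** Define

$$\widetilde W=W-\frac{\eta\beta_1}{1-\beta_1}\,\frac{M}{\sqrt{V+\epsilon}}.$$

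The same mask multiplies $\Delta W$ and $\Delta M$. Hence (6) and Lemma 2 give

$$\mathbb E_t\big[\widetilde W_j^{t+1}-\widetilde W_j^t\big]=-\eta\,\frac{Lp_j\gamma_j}{\sqrt{V_j^t+\epsilon}}\,\partial_jF(W^t)+O(\eta e_T),$$

where $p_j$ and $\gamma_j$ are now evaluated at the mean vector $\sqrt L\,\nabla F(W^t)/\sigma$ and the scales $\lambda$. The increment has second moment $O(\eta^2)$, and $\|\widetilde W^t-W^t\|=O(\eta)$. By (8) and smoothness,

$$\mathbb E_tF(\widetilde W^{t+1})\le F(\widetilde W^t)-c\eta\|\nabla F(W^t)\|^2+C\eta^2.$$

Summing over $t$ gives the rate $O(1/\sqrt T)$. ∎
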